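\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}
\usepackage{titlesec}
\titleformat{\section}{\centering\large\bfseries}{\S\arabic{section}}{1em}{}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\K}{\mathbb K}
\newcommand{\T}{\mathbb T}
\newcommand{\V}{\mathcal V}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\re}{Re}

\begin{document}

\begin{center}
{\Large\bf On the limits of stabilization by Stratonovich noise\\[2pt] driven by G-Brownian motion}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

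\vskip12pt

\noindent{\bf Abstract:} By the theorem of Arnold, Crauel and Wihstutz, the system $\dot x=Ax$ can be stabilized by linear Stratonovich noise if and only if $\tr A<0$. We show that this criterion fails in every dimension $n\ge2$ as soon as the volatility of the noise is uncertain. For complex systems of any dimension, and for real planar systems, we find the criterion that replaces it. Quasi sure exponential stabilization by linear noise, with gains that are constant or periodic in the first noise component, is possible exactly when $E\,G(\sum_j a_j|\zeta_j|^2)<0$. Here $G$ is Peng's function, the $a_j$ are the real parts of the eigenvalues of $A$, and $\zeta$ is a standard complex or real Gaussian vector, respectively. In these cases the optimal Lyapunov exponent is an explicit expectile. For real systems with $n\geq3$ we determine the loss of decay rate caused by ambiguity within a factor of two. We also prove that nonlinear volume-preserving noise restores the trace criterion for real systems. An example illustrates the thresholds.

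\section{Introduction}

The intensity of a random disturbance is seldom known exactly, and it may change in response to the system on which it acts. Peng's G-Brownian motion \cite{P} models this situation. Its volatility is only known to lie in an interval $[\underline\sigma,\bar\sigma]$, and a statement holds quasi surely (q.s.) if it holds almost surely for every volatility process allowed by these bounds; see Denis et al. \cite{DHP}.

The stability of equations driven by G-Brownian motion (G-SDEs) has been studied mainly through Lyapunov functions. Fei and Fei \cite{FF} gave G-Lyapunov tests for quasi sure exponential stability and instability of scalar equations. Their Theorem 3.4 shows that noise can stabilize, with an effect measured by $\underline\sigma$, while their Theorem 3.8 limits this effect in terms of $\bar\sigma$. Li et al. \cite{LLL} obtained multidimensional Lyapunov conditions. More recently, Peng et al. \cite{PZLM} proved invariance principles for G-SDEs and used them to stabilize unstable systems by G-noise. These are sufficient conditions, checked for a given noise. They lead to a more basic question: which systems can be stabilized at all by noise of uncertain intensity, and how much decay is lost to the uncertainty?

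For It\^o noise the question is trivial. The term $kX\,dB$ equals $kX\circ dB-\frac12k^2X\,d\langle B\rangle$, so it contains a damping term and stabilizes every linear system when $k$ is large. The classical theory therefore treats Stratonovich noise, which models rapid fluctuation of the parameters. Following an example of Khasminskii \cite{K}, Arnold, Crauel and Wihstutz \cite{ACW} proved that $\dot x=Ax$ can be stabilized by parameter noise if and only if $\tr A<0$, the optimal exponent being $\tr A/n$. For the white noise form see Arnold \cite{A}, and for simultaneous stabilization by one scalar noise see Damm and Fa{\ss}bender \cite{DF}. Their noise rotates the state quickly and so averages the eigenvalues. An uncertain volatility can spoil the average, since it may fall whenever the state points in an expanding direction. The difficulty is to decide whether some other noise, neither skew-symmetric nor large, avoids this effect. We know of no earlier result on this problem.

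To describe our answer, let $\K=\R$ or $\C$, let $A\in\K^{n\times n}$ with $n\ge2$, and let $a_1,\dots,a_n$ be the real parts of its eigenvalues, with mean $\bar a$. Let $\Lambda_\K(A)$ be the infimum of the quasi sure Lyapunov exponents of
\[
dX=AX\,dt+\sum_{i=1}^m C_iX\circ dB^i
\]
over all gains $C_i\in\K^{n\times n}$ that are constant or smooth periodic functions of $B^1$. The G-Brownian motion may be scalar, as in \cite{FF}, or multidimensional subject to (H2.1) below. Put $G(\alpha)=\frac12(\bar\sigma^2\alpha^+-\underline\sigma^2\alpha^-)$, and define $\rho_\K(A)$ by
\begin{equation}\label{rho}
E\,G\Big(\sum_{j=1}^n a_j|\theta_j|^2-\rho_\K(A)\Big)=0,\qquad \theta\text{ uniform on the unit sphere of }\K^n .
\end{equation}
Our main result, Theorem \ref{main}, states that
\[
\Lambda_\C(A)=\rho_\C(A)\quad\text{for all }n,\qquad\qquad \Lambda_\R(A)=\rho_\R(A)\quad\text{for }n=2 .
\]
For real systems with $n\ge3$ we do not obtain the exact value, but we prove that $\Lambda_\R(A)-\bar a$ lies between $\frac12(\rho_\R(A)-\bar a)$ and $\rho_\R(A)-\bar a$. When $\underline\sigma=\bar\sigma$ this is the classical theorem. When $\underline\sigma<\bar\sigma$ there is a strict loss unless all the $a_j$ coincide. For a fixed ratio $\bar\sigma/\underline\sigma$, the loss has the order of the standard deviation of the $a_j$ divided by $\sqrt n$. Theorem \ref{nonlinear} shows that it is due to the linearity of the noise: with nonlinear divergence-free noise the optimal exponent is again $\tr A/n$.

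The main work lies in the lower bounds, which must exclude every linear noise. We attach to an arbitrary G-Lyapunov function a probability measure under which the noise terms have nonnegative mean, while the growth rate of the drift is necessarily spread out. In general dimension we use a Bergman measure. The functional behind it comes from complex geometry, see Donaldson \cite{D} and Berman and Boucksom \cite{BB}, and our estimate of the spread is suggested by Berndtsson \cite{B}. In the real plane we use the Blaschke--Santal\'o inequality and the logarithmic Minkowski inequality of B\"or\"oczky et al. \cite{BLYZ}.

Section 2 fixes the setting and collects the tools. Section 3 contains the stabilization theorems and an example, and Section 4 concludes.

\section{Preliminaries}

Fix $0<\underline\sigma\le\bar\sigma<\infty$, and put $r=\bar\sigma^2/\underline\sigma^2$ and $\kappa=\underline\sigma^2\bar\sigma^2/4$. Let $m\ge1$, and let $\Gamma$ be a compact convex set of symmetric $m\times m$ matrices. We assume throughout:

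\medskip
\noindent(H2.1)\qquad $\underline\sigma^2I\in\Gamma$, \ $\bar\sigma^2I\in\Gamma$, \ and \ $\underline\sigma^2I\le\gamma\le\bar\sigma^2I$ for all $\gamma\in\Gamma$.
\medskip

\noindent For $m=1$ this is the setting of \cite{FF}. We call $\Gamma$ \emph{isotropic} if it consists of multiples of $I$.

Let $\mathcal P$ be the set of all laws on $C(\R_+;\R^m)$ under which the canonical process $B$ is a martingale with $B_0=0$ and $d\langle B\rangle_t=\gamma_t\,dt$, $\gamma_t\in\Gamma$. Then $B$ is a G-Brownian motion under $\hat{\mathbb E}=\sup_{P\in\mathcal P}E_P$; see \cite{DHP,DNS}. Quasi surely means $P$-almost surely for every $P\in\mathcal P$. The letter $E$ alone denotes an ordinary expectation.

We regard $\K^n$, $n\ge2$, as a real Euclidean space. Its unit sphere is $S$, the uniform probability on $S$ is $d\theta$, and $\T=\R/\mathbb Z$. Homogeneity always refers to positive scalars.

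\begin{definition}
A \emph{drift} is a smooth vector field $f$ on $\K^n\setminus\{0\}$ that is homogeneous of degree one. A \emph{noise} is a family $g=(g_1,\dots,g_m)$ of such fields $g_i(b,\cdot)$, depending smoothly on $b\in\T$. It is \emph{linear} if $g_i(b,x)=C_i(b)x$ with $C_i(b)\in\K^{n\times n}$, and \emph{autonomous} if it does not depend on $b$.
\end{definition}

The choice of the period one plays no role below. We study the G-SDE
\begin{equation}\label{sde}
dX_t=f(X_t)\,dt+\sum_{i=1}^m g_i(b_t,X_t)\circ dB^i_t,\qquad b_t=b_0+B^1_t,\quad X_0=x_0\ne0 .
\end{equation}
Introduce the operators
\[
Z_0=f\cdot\nabla_x,\quad Z_1=\partial_b+g_1\cdot\nabla_x,\quad Z_i=g_i\cdot\nabla_x\ \ (i\ge2),\qquad
L^\gamma=Z_0+\frac12\sum_{i,j=1}^m\gamma_{ij}Z_iZ_j .
\]
When $f(x)=Ax$ we write $\partial_A$ for $Z_0$. Equation \eqref{sde} stands for the It\^o equation with the additional term $\frac12\sum_{i,j}Z_jg_i\,d\langle B^i,B^j\rangle$. Its coefficients, extended by zero at the origin, are Lipschitz in $x$ uniformly in $b$, so it has a unique solution \cite{P}. Under each $P\in\mathcal P$, It\^o's formula reads
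\begin{equation}\label{ito}
dF(b_t,X_t)=L^{\gamma_t}F(b_t,X_t)\,dt+\sum_{i=1}^m Z_iF(b_t,X_t)\,dB^i_t .
\end{equation}
Let $\V$ be the class of smooth real functions on $\T\times(\K^n\setminus\{0\})$ such that $F(b,sx)=F(b,x)+\log s$ for $s>0$. These are the logarithms of homogeneous Lyapunov functions. For $F\in\V$ the coefficients in \eqref{ito} are homogeneous of degree zero, hence bounded. Taking $F=\log|x|$ shows that $X$ never reaches the origin.

\begin{definition}
The \emph{quasi sure Lyapunov exponent} $\Lambda(f,g)$ is the least $\lambda$ such that
\[
\limsup_{t\to\infty}\frac1t\log|X_t|\le\lambda\quad\text{q.s., for all }b_0\in\T\text{ and }x_0\neq0 .
\]
The noise $g$ \emph{stabilizes} $f$ if $\Lambda(f,g)<0$. For $f(x)=Ax$ we write $\Lambda(A,g)$, and $\Lambda_\K(A)$ is the infimum of $\Lambda(A,g)$ over all linear noises on $\K^n$.
\end{definition}

The next lemma is the linear programming duality of ergodic control, see Stockbridge \cite{S}, applied to Khasminskii's angular process. We include a proof because the noise may be degenerate.

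\begin{lemma}\label{dual}
We have $\displaystyle\Lambda(f,g)=\inf_{F\in\V}\ \max_{\gamma\in\Gamma,\ b\in\T,\ x\ne0}L^\gamma F(b,x)$.
\end{lemma}

\begin{proof}
Call the right side $\lambda_0$. For $F\in\V$ the martingale in \eqref{ito} has quadratic variation $O(t)$, so it is $o(t)$ almost surely under each $P$. Since $F-\log|x|$ is bounded, $\Lambda(f,g)\le\lambda_0$.

For the converse, write $F=F_0+w$, where $F_0=\log|x|$ and $w$ is a smooth function on $M=\T\times S$. The $Z_i$ project to smooth vector fields on $M$. At a minimum point of $w$ we have $L^\gamma w\ge0$, so $\lambda_0$ is finite. The probability measures $\pi$ on $M\times\Gamma$ form a compact convex set, and the minimax theorem gives
\[
\lambda_0=\max_\pi\ \inf_w\int L^\gamma(F_0+w)(y)\,\pi(dy,d\gamma).
\]
A maximizer must satisfy $\int L^\gamma w\,d\pi=0$ for all $w$. Let $\nu$ be its marginal on $M$, and let $\gamma(y)\in\Gamma$ be the conditional mean of $\gamma$ given $y$. Since $L^\gamma$ is affine in $\gamma$,
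\[
\int L^{\gamma(y)}w(y)\,\nu(dy)=0\quad\text{for all }w,\qquad \int L^{\gamma(y)}F_0(y)\,\nu(dy)=\lambda_0 .
\]

We now use the superposition principle \cite{Fi,T}. It states that a weakly continuous probability-valued solution of a Fokker--Planck equation on a Euclidean space, with bounded Borel coefficients, is the family of marginals of a solution of the corresponding martingale problem. Embed $M$ in a Euclidean space and extend the fields smoothly with compact support. We obtain a solution $Y$ of the martingale problem for $L^{\gamma(\cdot)}$ such that every $Y_t$ has law $\nu$. By the usual representation of such solutions, an enlarged space carries a Brownian motion $W$ for which
\[
dY=Z_0(Y)\,dt+\sum_{i=1}^m Z_i(Y)\circ d\tilde B^i,\qquad \tilde B_t=\int_0^t\gamma(Y_s)^{1/2}dW_s .
\]
Let $X$ solve \eqref{sde} with driver $\tilde B$ and $(b_0,x_0)=Y_0$. Pathwise uniqueness gives $Y_t=(b_t,X_t/|X_t|)$, so almost surely
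\[
\frac1t\log|X_t|=\frac1t\int_0^tL^{\gamma(Y_s)}F_0(Y_s)\,ds+o(1).
\]
The time averages are uniformly bounded and have mean $\lambda_0$. By Fatou's lemma, their upper limit has mean at least $\lambda_0$. Conditionally on $Y_0$, the law of $\tilde B$ belongs to $\mathcal P$. Hence this upper limit is almost surely at most $\Lambda(f,g)$, and $\lambda_0\le\Lambda(f,g)$.
\end{proof}

We shall move the nonlinearity $G$ from the noise to the drift by means of the equivalence
\begin{equation}\label{swap}
s+G(t)\le0\quad\Longleftrightarrow\quad G(s)+\kappa t\le0\qquad(s,t\in\R).
\end{equation}
To verify it, multiply the inequality $s+vt/2\le0$ by $2\kappa/v$, for $v=\underline\sigma^2$ and for $v=\bar\sigma^2$.

\begin{definition}
The \emph{expectile} $\ex(U)$ of a bounded random variable $U$ is the unique zero of the strictly decreasing function $\lambda\mapsto E\,G(U-\lambda)$.
\end{definition}

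This is the expectile of level $r/(1+r)$ in the sense of Newey and Powell \cite{NP}. It is monotone in $U$ and commutes with increasing affine maps. Since $2G(s)=\underline\sigma^2(s+(r-1)s^+)$,
\begin{equation}\label{exid}
\ex(U)-EU=(r-1)\,E\big(U-\ex(U)\big)^+ .
\end{equation}
Thus $\delta=\ex(U)-EU$ is nonnegative, and the inequalities $s^+-\delta\le(s-\delta)^+\le s^+$ give
\begin{equation}\label{exbd}
\frac{r-1}{2r}\,E|U-EU|\le\ex(U)-EU\le\frac{r-1}2\,E|U-EU| .
\end{equation}
Definition \eqref{rho} says that $\rho_\K(A)=\ex(\sum_ja_j|\theta_j|^2)$. Both $\rho_\R(A)$ and $\rho_\C(A)$ depend only on the $a_j$, so they are defined for every real or complex matrix, and both are at least $\bar a$. Put $s(A)=\big(\frac1n\sum_j(a_j-\bar a)^2\big)^{1/2}$.

\begin{lemma}\label{exlem}
{\rm(i)} $\rho_\C(A)-\bar a\ge\frac12(\rho_\R(A)-\bar a)$.

{\rm(ii)} For both fields, $\displaystyle\frac{r-1}{11r}\,\frac{s(A)}{\sqrt n}\le\rho_\K(A)-\bar a\le(r-1)\frac{s(A)}{\sqrt{2n}}$.

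{\rm(iii)} If $n=2$, then $\rho_\R(A)=\bar a+\frac12|a_1-a_2|\cos\phi_r$. Here $\phi_1=\pi/2$, and for $r>1$ the angle $\phi_r\in(0,\pi/2)$ solves $\tan\phi-\phi=\pi/(r-1)$.
\end{lemma}

\begin{proof}
We may assume $\bar a=0$. Write $U_\K=\sum_ja_j|\theta_j|^2$, which has mean zero.

(i) Splitting a uniform complex unit vector into real and imaginary parts gives $U_\C=tU'+(1-t)U''$. Here $t,U',U''$ are independent, $Et=\frac12$, and $U',U''$ are copies of $U_\R$. Thus $E[U_\C\mid U']=U'/2$. Since $G$ is convex, Jensen's inequality gives $\ex(U_\C)\ge\ex(U'/2)$.

(ii) Let $\zeta\in\K^n$ be standard Gaussian with $E|\zeta_j|^2=1$, and put $Q=\sum_ja_j|\zeta_j|^2$. The length and the direction of $\zeta$ are independent, so $E|Q|=nE|U_\K|$. We have $EQ^2\le2ns(A)^2$, with equality in the real case. This and \eqref{exbd} give the upper bound. In the real case
\[
EQ^4=3(EQ^2)^2+48\sum_ja_j^4\le15(EQ^2)^2,
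\]
so H\"older's inequality gives $E|Q|\ge(EQ^2/15)^{1/2}$. By \eqref{exbd}, $\rho_\R(A)\ge\frac{r-1}r\,s(A)/\sqrt{30n}$. Now use (i) and $2\sqrt{30}<11$.

(iii) Here $U_\R$ has the law of $\frac12|a_1-a_2|\cos\varphi$, with $\varphi$ uniform on $[0,\pi]$. Insert $E(\cos\varphi-\cos\phi)^+=(\sin\phi-\phi\cos\phi)/\pi$ into \eqref{exid}.
\end{proof}

Finally we recall two facts of plane convex geometry. Let $K\subset\R^2$ be a convex body symmetric about the origin. We write $|K|$ for its area, $K^\circ$ for its polar and $h_K$ for its support function. Its \emph{cone-volume probability} $\bar V_K$ is the following measure on the unit circle: $|K|\bar V_K(\omega)$ is the area of the union of the segments $[0,x]$, over all $x\in\partial K$ with an outer normal in $\omega$.

\begin{proposition}\label{convex}
Let $K$ and $K'$ be origin-symmetric convex bodies in $\R^2$.

{\rm(i) (Blaschke--Santal\'o, see \cite{Sch})} $|K|\,|K^\circ|\le\pi^2$.

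{\rm(ii) (B\"or\"oczky--Lutwak--Yang--Zhang \cite{BLYZ})} $\displaystyle\int\log\frac{h_{K'}}{h_K}\,d\bar V_K\ge\frac12\log\frac{|K'|}{|K|}$.
\end{proposition}

\section{Quasi sure stabilization by Stratonovich noise}

We begin with the construction of stabilizing noise. As in \cite{ACW} it is a fast rotation. A corrector added to the Lyapunov function makes the estimate uniform over all volatility processes.

\begin{theorem}\label{upper}
Let $f$ be a drift on $\K^n$ and let $q(\theta)=\re\langle f(\theta),\theta\rangle$, regarded as a random variable on $(S,d\theta)$. For every $\lambda>\ex(q)$ there is a linear noise $g$ with skew-adjoint gains such that $\Lambda(f,g)\le\lambda$. It can be chosen autonomous if $\K^n=\R^2$, or if $m\ge2$ and $\Gamma$ is isotropic.
\end{theorem}

\begin{proof}
Since $\int G(q-\lambda)\,d\theta<0$, there are a real polynomial $\Psi$ in the real coordinates and a number $\delta>0$ such that
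\[
\Psi\ge G(q-\lambda)\ \text{ on }S,\qquad\int\Psi\,d\theta=-2\delta .
\]
Let $\mathcal U$ be $SO(n)$ if $\K=\R$ and $SU(n)$ if $\K=\C$. This group is connected and transitive on $S$, so the Haar average of $R\mapsto\Psi(Ry)$ equals $-2\delta$ for each $y\in S$. Riemann sums approximate this average uniformly in $y$. Take a smooth loop $R:\T\to\mathcal U$ that rests at the points of a fine Riemann sum for times close to their weights. Then
\[
h(y):=\int_\T\Psi(R(b)y)\,db\le-\delta\qquad\text{for all }y\in S .
\]
The function $h(y)-\Psi(R(b)y)$ has mean zero in $b$. Hence it equals $\kappa\,\partial_b^2w(b,y)$ for a smooth function $w$ on $\T\times S$.

For a positive integer $k$, and with $\theta=x/|x|$, put
\[
C_1(b)=kR'(kb)R(kb)^{-1},\quad C_i=0\ \ (i\ge2),\qquad F(b,x)=\log|x|+k^{-2}w\big(kb,R(kb)^{-1}\theta\big).
\]
The field $Z_1$ annihilates $R(kb)^{-1}x$, and therefore also $|x|$. It follows that
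\[
\kappa Z_1^2F=h\big(R(kb)^{-1}\theta\big)-\Psi(\theta)\le-\delta-G(q(\theta)-\lambda),\qquad Z_0F=q(\theta)+O(k^{-2}),
\]
uniformly in $b$ and $x$. For large $k$ we obtain $G(Z_0F-\lambda)+\kappa Z_1^2F\le0$. By (H2.1) and \eqref{swap},
\[
\max_{\gamma\in\Gamma}L^\gamma F=Z_0F+G(Z_1^2F)\le\lambda ,
\]
and Lemma \ref{dual} gives $\Lambda(f,g)\le\lambda$.

In $\R^2$ we may let $R(b)$ be the rotation by $2\pi b$, and then $C_1$ is constant. In all other cases the Lie algebra of $\mathcal U$ is semisimple, so it is generated by two elements $E_1,E_2$ (Kuranishi \cite{Ku}). The operator $\Delta_0=\sum_{i=1}^2(E_ix\cdot\nabla)^2$ is symmetric on the finite-dimensional space of polynomials on $S$ of degree at most $\deg\Psi$. A function in its kernel is annihilated by both fields, hence is $\mathcal U$-invariant and constant. So $\kappa\Delta_0w=-2\delta-\Psi$ has a polynomial solution $w$. If $m\ge2$, take $C_1=kE_1$, $C_2=kE_2$, the other gains zero, and $F=\log|x|+k^{-2}w(\theta)$. For isotropic $\Gamma$ we have $\max_\gamma L^\gamma F=Z_0F+G(\Delta_0w)$, and we conclude as before.
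\end{proof}

We turn to the lower bounds. Let $\V_0$ be the class of functions in $\V$ that are even in $x$ and independent of $b$. The difference of two such functions is a function on $S$. Suppose that to each $F\in\V_0$ we assign a real number $J(F)$ and a probability measure $\mu_F$ on $S$. We consider the conditions

\medskip
\noindent(H3.1)\qquad $J(F\circ T)=J(F)+\frac1n\log|\det T|$ \ for all $F\in\V_0$ and $T\in GL_n(\K)$;

\smallskip
\noindent(H3.2)\qquad $J(F')-J(F)\le\int(F'-F)\,d\mu_F$ \ for all $F,F'\in\V_0$.
\medskip

\noindent Any such assignment removes the noise from the problem.

\begin{lemma}\label{remove}
Let {\rm(H3.1)} and {\rm(H3.2)} hold. If $g$ is a linear noise and $\lambda>\Lambda(A,g)$, then there is $F_*\in\V_0$ such that
\[
\int G(\partial_AF_*-\lambda)\,d\mu_{F_*}\le0 .
\]
\end{lemma}

\begin{proof}
By Lemma \ref{dual} there is $F\in\V$ with $L^\gamma F\le\lambda$ for all $\gamma\in\Gamma$. The operators $L^\gamma$ commute with $x\mapsto-x$, so after averaging we may assume that $F_b=F(b,\cdot)$ lies in $\V_0$ for each $b$. Taking $\gamma=\underline\sigma^2I$ and $\gamma=\bar\sigma^2I$ and using \eqref{swap}, we get
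\begin{equation}\label{pointwise}
G(\partial_AF-\lambda)+\kappa\sum_{i=1}^mZ_i^2F\le0 .
\end{equation}

Write $\frac1n\re\tr C_1(b)=\tau+\eta'(b)$, with $\tau$ constant and $\eta$ periodic. By (H3.2), $|J(F_b)-J(F_{b'})|\le\sup|F_b-F_{b'}|$. Hence $b\mapsto J(F_b)+\eta(b)$ attains its minimum at some $b_*\in\T$. Put $F_*=F_{b_*}$ and $\mu=\mu_{F_*}$.

The flow of $Z_1$ carries $(b_*,x)$ in time $t\in\R$ to $(b_*+t,T_tx)$, where $T_t\in GL_n(\K)$. By Liouville's formula,
\[
\tfrac1n\log|\det T_t|=\tau t+\eta(b_*+t)-\eta(b_*).
\]
Therefore (H3.2), (H3.1) and the choice of $b_*$ give
\[
\int\big[F(b_*+t,T_tx)-F(b_*,x)\big]\,\mu(dx)\ge J(F_{b_*+t}\circ T_t)-J(F_*)\ge\tau t .
\]
The left side is smooth in $t$, and equality holds at $t=0$. So its second derivative at $0$ is nonnegative, that is, $\int Z_1^2F(b_*,\cdot)\,d\mu\ge0$.

For $i\ge2$ the flow of $Z_i$ fixes $b_*$ and acts by $e^{tC_i(b_*)}$. The same argument, with $\frac1n\re\tr C_i(b_*)$ in place of $\tau$, gives $\int Z_i^2F(b_*,\cdot)\,d\mu\ge0$. It remains to integrate \eqref{pointwise} at $b=b_*$ against $\mu$.
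\end{proof}

\begin{theorem}\label{lower}
For $\K=\R$ or $\C$, every $A\in\K^{n\times n}$ and every linear noise $g$ on $\K^n$,
\[
\Lambda(A,g)\ge\rho_\C(A).
\]
\end{theorem}

\begin{proof}
Let $\beta=\dim_\R\K$, fix an integer $k\ge1$, and put $\ell=2k+\beta n$. Let $\mathcal H$ be the complex span of the monomials $x^\alpha=x_1^{\alpha_1}\cdots x_n^{\alpha_n}$ with $|\alpha|=k$, and let $N=\dim\mathcal H$. Each $F\in\V_0$ defines an inner product on $\mathcal H$,
\[
\langle u,v\rangle_F=\int_Su\bar v\,e^{-\ell F}d\theta=c\int_{\{F\le0\}}u\bar v\,dx .
\]
The second form follows from polar coordinates, and $c>0$ does not depend on $F$. Define
\[
J(F)=-\frac1{\ell N}\log\det\big(\langle x^\alpha,x^{\alpha'}\rangle_F\big)_{\alpha,\alpha'},\qquad
\mu_F=\frac1N\sum_{j=1}^N|u_j|^2e^{-\ell F}d\theta ,
\]
where $(u_j)$ is an orthonormal basis for $\langle\cdot,\cdot\rangle_F$. The measure $\mu_F$ does not depend on this basis.

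\emph{Step 1: the conditions {\rm(H3.1)} and {\rm(H3.2)}.} A change of variables gives
\begin{equation}\label{change}
\langle u\circ T,v\circ T\rangle_{F\circ T}=|\det T|^{-\beta}\langle u,v\rangle_F .
\end{equation}
Triangularizing $T$ over $\C$ shows that $u\mapsto u\circ T$ has determinant $(\det T)^{kN/n}$ on $\mathcal H$. Thus replacing $F$ by $F\circ T$ multiplies the Gram determinant by $|\det T|^{-\beta N-2kN/n}=|\det T|^{-\ell N/n}$. This is (H3.1). Next choose $(u_j)$ orthonormal for $F$ and orthogonal for $F'$. By Jensen's inequality,
\[
J(F')-J(F)=-\frac1{\ell N}\sum_j\log\int e^{-\ell(F'-F)}|u_j|^2e^{-\ell F}d\theta\le\int(F'-F)\,d\mu_F ,
\]
which is (H3.2).

\emph{Step 2: the spread of $\partial_AF$.} Let $Du=\frac{d}{dt}u\circ e^{tA}\big|_{t=0}$. If $\lambda_1,\dots,\lambda_n$ are the eigenvalues of $A$, then those of $D$ on $\mathcal H$ are $\sum_j\alpha_j\lambda_j$, $|\alpha|=k$. By Schur's theorem, for any $F\in\V_0$ the operator $D$ is triangular in some basis $(u_\alpha)$ that is orthonormal for $F$. We index it so that
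\[
\re\langle Du_\alpha,u_\alpha\rangle_F=\sum_j\alpha_ja_j .
\]
Put $u=v=u_\alpha$ and $T=e^{tA}$ in \eqref{change}, and differentiate at $t=0$. We find
\[
2\sum_j\alpha_ja_j-\ell\int\partial_AF\,|u_\alpha|^2e^{-\ell F}d\theta=-\beta\sum_ja_j .
\]
So the mean of $\partial_AF$ under the probability $|u_\alpha|^2e^{-\ell F}d\theta$ does not depend on $F$. Applying Jensen's inequality to each of these probabilities gives, for all $F\in\V_0$ and $\lambda\in\R$,
\begin{equation}\label{spread}
\int G(\partial_AF-\lambda)\,d\mu_F\ge\frac1N\sum_{|\alpha|=k}G\Big(\sum_{j}\frac{2\alpha_j+\beta}{2k+\beta n}\,a_j-\lambda\Big).
\end{equation}

\emph{Step 3: the limit.} Let $\lambda>\Lambda(A,g)$. By Lemma \ref{remove}, the right side of \eqref{spread} is nonpositive for every $k$. As $k\to\infty$ it converges to $E\,G(\sum_ja_jp_j-\lambda)$, with $p$ uniform on the simplex $\{p_j\ge0,\ \sum_jp_j=1\}$. This is the law of $(|\theta_1|^2,\dots,|\theta_n|^2)$ for $\theta$ uniform on the sphere of $\C^n$. Hence $\lambda\ge\rho_\C(A)$.
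\end{proof}

For real systems Theorems \ref{upper} and \ref{lower} leave a gap. In the plane it is closed by a different choice of $J$.

\begin{theorem}\label{plane}
For every $A\in\R^{2\times2}$ and every linear noise $g$ on $\R^2$, we have $\Lambda(A,g)\ge\rho_\R(A)$.
\end{theorem}

\begin{proof}
If $a_1=a_2$, then $\rho_\R(A)=\rho_\C(A)$ and Theorem \ref{lower} applies. Otherwise a real change of basis gives $A=\mathrm{diag}(a_1,a_2)$ with $a_1>a_2$.

\emph{Step 1: the measures.} For $F\in\V_0$ let $K$ be the convex hull of $\{F\le0\}$, an origin-symmetric convex body. Let $\mathcal E$ be its set of extreme points. Then $\partial K\setminus\mathcal E$ is a union of at most countably many open edges with endpoints in $\mathcal E$. A point of $\mathcal E$ lies on the smooth curve $\{F=0\}$, and any line supporting $K$ there is tangent to this curve. Thus for every $x\in\partial K$ there is exactly one $\xi=\xi(x)\in\partial K^\circ$ with $x\cdot\xi=1$. It is constant on each closed edge. Since $x\cdot\nabla F(x)=1$, it equals $\nabla F(x)$ on $\mathcal E$.

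As $x$ runs counterclockwise around $\partial K$, the point $\xi$ runs continuously and monotonically around $\partial K^\circ$. In particular it has bounded variation. Hence
\[
\nu_1=\frac{\det(x,dx)}{2|K|},\qquad\nu_2=\frac{\det(\xi,d\xi)}{2|K^\circ|}
\]
are probability measures on $\partial K$ without atoms. We identify $\partial K$ with $S$ by radial projection. The measure $\nu_2$ is carried by $\mathcal E$. It equals $\bar V_{K^\circ}$, because $\xi(x)$ is the only point of $\partial K^\circ$ with outer normal $x$. The measure $\nu_1$ is uniform on each edge. Let $\tilde\nu_1$ be obtained from $\nu_1$ by moving the mass of each edge to its two endpoints, in equal parts. Define
\[
J(F)=\frac14\log\frac{|K^\circ|}{|K|},\qquad\mu_F=\frac12(\tilde\nu_1+\nu_2).
\]

\emph{Step 2: the conditions {\rm(H3.1)} and {\rm(H3.2)}.} Replacing $F$ by $F\circ T$ replaces $K$ by $T^{-1}K$ and $K^\circ$ by $T^\top K^\circ$. This gives (H3.1).

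Let $F'\in\V_0$ have body $K'$, and put $u=F'-F$. The support function of $K'^\circ$ is the gauge of $K'$, so it is at most $e^{F'}$. On $\mathcal E$ we have $h_{K^\circ}=e^F$. Proposition \ref{convex}(ii) therefore gives
\begin{equation}\label{polar}
\frac12\log\frac{|K'^\circ|}{|K^\circ|}\le\int u\,d\nu_2 .
\end{equation}
For the bodies themselves we use an elementary estimate, closely related to Saroglou's dual logarithmic Brunn--Minkowski inequality \cite{Sa}. The body $K'$ contains $e^{-u(x)}x$ for every $x\in\mathcal E$. So for each edge $[y,y']$ of $K$ it contains the triangle with vertices $0$, $e^{-u(y)}y$ and $e^{-u(y')}y'$. Adding areas over disjoint sets of directions and using Jensen's inequality, we obtain
\[
\frac{|K'|}{|K|}\ge\int_{\mathcal E}e^{-2u}d\nu_1+\sum_{[y,y']}\nu_1([y,y'])\,e^{-u(y)-u(y')}\ge\exp\Big(-2\int u\,d\tilde\nu_1\Big).
\]
Together with \eqref{polar} this proves (H3.2).

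\emph{Step 3: comparison with the disc.} On $\partial K$ put $z=x_1\xi_1-x_2\xi_2$ and $\nu=\frac12(\nu_1+\nu_2)$. Let $z_0=\cos\varphi$ with $\varphi$ uniform on $[0,\pi]$. We claim that
\begin{equation}\label{claim}
\int G(z-c)\,d\nu\ge E\,G(z_0-c)\qquad\text{for all }c>0 .
\end{equation}

From $x\cdot\xi=1$ and $\xi\cdot dx=0$ we get $x\cdot d\xi=0$. Hence $dx=(-\xi_2,\xi_1)\det(x,dx)$ and $d\xi=(-x_2,x_1)\det(\xi,d\xi)$. It follows that
\begin{equation}\label{exact}
z\,d\nu=\frac14\,d\Big(\frac{x_1x_2}{|K|}+\frac{\xi_1\xi_2}{|K^\circ|}\Big),\qquad (x_1x_2)(\xi_1\xi_2)=\frac{1-z^2}4 .
\end{equation}
In particular $\int z\,d\nu=0=Ez_0$.

Let $0<t<1$. The continuous function $z$ equals $1$ where $x_2=0$ and $-1$ where $x_1=0$. Let $\mathcal I$ be the component of $\{z>t\}$ that meets the positive $x_1$-axis. It begins in the open fourth quadrant and ends in the open first quadrant. At both endpoints $z=t$, so $\xi_1\xi_2$ has the sign of $x_1x_2$ there. By \eqref{exact}, the inequality of arithmetic and geometric means, and Proposition \ref{convex}(i),
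\[
\int_{\mathcal I}z\,d\nu=\frac14\sum_{\text{endpoints}}\Big(\frac{|x_1x_2|}{|K|}+\frac{|\xi_1\xi_2|}{|K^\circ|}\Big)\ge\frac{\sqrt{1-t^2}}{2\sqrt{|K|\,|K^\circ|}}\ge\frac{\sqrt{1-t^2}}{2\pi}.
\]
The disjoint arc $-\mathcal I$ contributes the same amount. Therefore
\[
\int_{\{z>t\}}z\,d\nu\ge\frac{\sqrt{1-t^2}}\pi=E\big[z_0\mathbf 1_{\{z_0>t\}}\big].
\]
The inequality between the outer terms is trivial for $t\ge1$. For $c>0$ we have the identity $(z-c)^+=c\int_c^\infty z\mathbf 1_{\{z>t\}}t^{-2}dt$. Hence $\int(z-c)^+d\nu\ge E(z_0-c)^+$. Since the means agree, \eqref{claim} follows.

\emph{Step 4: conclusion.} Let $\lambda>\Lambda(A,g)$ and write $\lambda=\bar a+\frac12(a_1-a_2)c$. By Theorem \ref{lower}, $c>0$. Let $F$ be the function supplied by Lemma \ref{remove}. The function $Ax\cdot\xi=\bar a+\frac12(a_1-a_2)z$ equals $\partial_AF$ on $\mathcal E$ and is affine on each edge. Since $G$ is convex, passing from $\nu_1$ to $\tilde\nu_1$ does not decrease the integral of $G(Ax\cdot\xi-\lambda)$. Thus
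\[
0\ge\int G(\partial_AF-\lambda)\,d\mu_F\ge\frac{a_1-a_2}2\int G(z-c)\,d\nu\ge\frac{a_1-a_2}2\,E\,G(z_0-c).
\]
So $c\ge\ex(z_0)$, which means $\lambda\ge\rho_\R(A)$.
\end{proof}

We can now state the main result. Recall that (H2.1) is in force and that $n\ge2$.

\begin{theorem}\label{main}
Let $A\in\K^{n\times n}$, and let $\zeta$ be a standard Gaussian vector in $\K^n$.

{\rm(i)} If $\K=\C$, or if $\K=\R$ and $n=2$, then $\Lambda_\K(A)=\rho_\K(A)$. In these cases some linear noise stabilizes $\dot x=Ax$ if and only if
\begin{equation}\label{crit}
E\,G\Big(\sum_{j=1}^na_j|\zeta_j|^2\Big)<0 .
\end{equation}

{\rm(ii)} If $\K=\R$ and $n\ge3$, then \eqref{crit} is sufficient for stabilization by linear noise, and
\[
\tfrac12\big(\rho_\R(A)-\bar a\big)\le\rho_\C(A)-\bar a\le\Lambda_\R(A)-\bar a\le\rho_\R(A)-\bar a .
\]

{\rm(iii)} In all cases,
\[
\frac{r-1}{11r}\,\frac{s(A)}{\sqrt n}\le\Lambda_\K(A)-\frac{\re\tr A}n\le(r-1)\frac{s(A)}{\sqrt{2n}} .
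\]
In particular, if $\underline\sigma<\bar\sigma$, then for every $n\ge2$ there are real matrices with $\tr A<0$ and $\Lambda_\R(A)>0$.

If $\K^n=\R^2$, or if $m\ge2$ and $\Gamma$ is isotropic, these statements also hold when only constant gains are allowed.
\end{theorem}

\begin{proof}
Let $\varepsilon>0$. Use the real or complex Jordan form of $A$, scaled so that its nilpotent part is small. In this basis $\re\langle A\theta,\theta\rangle\le\sum_ja_j|\theta_j|^2+\varepsilon$ on $S$. A change of basis preserves both the exponents and the class of linear noises. So Theorem \ref{upper} gives $\Lambda_\K(A)\le\rho_\K(A)+\varepsilon$, with constant gains in the cases listed. Let $\varepsilon\to0$. The lower bounds are Theorems \ref{lower} and \ref{plane}, and the remaining inequalities come from Lemma \ref{exlem}.

The condition $\rho_\K(A)<0$ means $E\,G(\sum_ja_j|\theta_j|^2)<0$. This is equivalent to \eqref{crit}, since $G$ is positively homogeneous and $|\zeta|$ is independent of $\zeta/|\zeta|$. For the last claim in (iii), take $A=\mathrm{diag}(1,-1,0,\dots,0)-\varepsilon I$ with $\varepsilon$ small.
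\end{proof}

In the classical theorem the only obstruction to stabilization is the growth of volume. Our last theorem shows that this is again the only obstruction under ambiguity, provided the noise may be nonlinear. Call a noise \emph{divergence-free} if $\operatorname{div}_xg_i=0$ for all $i$.

\begin{theorem}\label{nonlinear}
Let $A\in\R^{n\times n}$. The infimum of $\Lambda(A,g)$ over all divergence-free noises $g$ on $\R^n$ equals $\tr A/n$. Hence such a noise can stabilize $\dot x=Ax$ if and only if $\tr A<0$. Autonomous noises suffice if $n=2$, or if $m\ge2$ and $\Gamma$ is isotropic.
\end{theorem}

\begin{proof}
Let $h$ be a smooth function homogeneous of degree $-n$, and $Y$ a smooth field homogeneous of degree one. The flux of $hY$ through a centered sphere does not depend on the radius, so $\int_S\operatorname{div}(hY)\,d\theta=0$. Let $g$ be divergence-free and $F\in\V$. Apply this identity with $h=e^{-nF}$, $Y=Ax$, and with $h=e^{-nF}Z_iF$, $Y=g_i$. Integrating over $\T\times S$, we get
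\[
\int(\partial_AF)\,e^{-nF}=\bar a\int e^{-nF},\qquad\int(Z_i^2F)\,e^{-nF}=n\int(Z_iF)^2e^{-nF}\ge0 .
\]
Thus $\max L^{\bar\sigma^2I}F\ge\bar a$, and Lemma \ref{dual} gives $\Lambda(A,g)\ge\bar a=\tr A/n$.

For the converse we average a density along the flow, in the manner of Krylov and Bogolyubov. Put $A_0=A-\bar aI$, fix $\tau>0$, and define $F\in\V_0$ by
\[
e^{-nF(x)}=\frac1\tau\int_0^\tau|e^{tA_0}x|^{-n}dt .
\]
Since $e^{tA_0}$ preserves volume, $\int_S|e^{tA_0}\theta|^{-n}d\theta=1$. So $\mu=e^{-nF}d\theta$ is a probability on $S$. Differentiation along $A_0$ gives
\[
-n(\partial_AF-\bar a)\,e^{-nF}=\tau^{-1}\big(|e^{\tau A_0}\theta|^{-n}-1\big)\quad\text{on }S .
\]
Hence $\partial_AF$ has mean $\bar a$ under $\mu$, and $\int|\partial_AF-\bar a|\,d\mu\le2/(n\tau)$. By \eqref{exbd}, its expectile under $\mu$ is at most $\bar a+(r-1)/(n\tau)$.

By Moser's theorem \cite{M}, two smooth positive probability densities on a closed connected manifold differ by a diffeomorphism. Let $\chi:S\to S$ be a diffeomorphism carrying $d\theta$ to $\mu$, and put
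\[
H(s\theta)=s\,e^{-F(\chi(\theta))}\chi(\theta),\qquad s>0,\ \theta\in S .
\]
Then $H$ is a diffeomorphism of $\R^n\setminus\{0\}$, homogeneous of degree one, and $F(H(y))=\log|y|$. Polar coordinates show that $H$ preserves volume.

In the coordinate $y=H^{-1}(x)$, the field $Ax$ becomes a drift $f$ with $\langle f(\theta),\theta\rangle=(\partial_AF)(\chi(\theta))$. The law of this function under $d\theta$ is the law of $\partial_AF$ under $\mu$. So Theorem \ref{upper} supplies skew-symmetric gains for which the exponent of $f$ is at most $\bar a+r/(n\tau)$. The images of these noise fields under $H$ form a divergence-free noise $g$, which is autonomous when the gains are constant. Stratonovich equations obey the ordinary chain rule, and $|H(y)|/|y|$ is bounded above and away from zero. Therefore $\Lambda(A,g)\le\bar a+r/(n\tau)$. Let $\tau\to\infty$.
\end{proof}

We close the section with an example.

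\begin{example}
Let $B$ be a scalar G-Brownian motion, and consider
\[
dX_t=\begin{pmatrix}1&0\\0&-3\end{pmatrix}X_t\,dt+CX_t\circ dB_t,\qquad C\in\R^{2\times2}.
\]
The trace is negative, so the system can be stabilized for any known volatility. Under ambiguity, Theorem \ref{main} and Lemma \ref{exlem}(iii) give the optimal exponent $-1+2\cos\phi_r$. It is negative exactly when $\phi_r>\pi/3$. So a stabilizing matrix $C$ exists if and only if
\[
\frac{\bar\sigma^2}{\underline\sigma^2}<\frac{3\sqrt3+2\pi}{3\sqrt3-\pi}\approx5.59 .
\]
Periodic gains and further noise components satisfying (H2.1) do not change this threshold.

On $\C^2$, with $a_1>a_2$, the variable $a_1|\theta_1|^2+a_2|\theta_2|^2$ is uniform on $[a_2,a_1]$. Hence
\[
\Lambda_\C(A)=\frac{\bar\sigma a_1+\underline\sigma a_2}{\bar\sigma+\underline\sigma},
\]
and the same drift can be stabilized by complex periodic gains if and only if $\bar\sigma^2/\underline\sigma^2<9$. By Theorem \ref{nonlinear}, a single autonomous nonlinear divergence-free noise stabilizes the real system for any given value of $\bar\sigma^2/\underline\sigma^2$.
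\end{example}

\section{Conclusion}

With a known volatility, the best exponent that linear Stratonovich noise can approach is the mean of the random form $\sum_ja_j|\theta_j|^2$. For complex systems and for real planar systems, we have shown that volatility uncertainty replaces this mean by an expectile. The trace condition then becomes the Gaussian condition \eqref{crit}. For real and complex systems of every dimension $n\geq2$, no choice of linear gains removes the loss unless the $a_j$ all coincide. For real systems, nonlinear volume-preserving noise makes it arbitrarily small.

We have not determined $\Lambda_\R(A)$ exactly for $n\ge3$, and it is natural to ask whether it always equals $\rho_\R(A)$. By Lemma \ref{remove}, it would be enough to extend the geometric comparison in Theorem \ref{plane} to higher dimensions.

\end{document}
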